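# Coordinate curve descent under orthogonality constraints with application to sparse principal components

Claude

*Autonomous unpublished manuscript*

Coordinate descent rests on a certificate: a point that cannot be improved along $p$ lines, chosen without looking at the loss, is stationary. Zeng and Wu (2013) carried this certificate over to the unit sphere and left open how to accommodate orthogonality constraints. In this article we determine how many loss-independent searches are needed when a weighted lasso penalty is placed on $r$ orthonormal vectors in $\mathbb R^p$ that are orthogonal to $q$ given vectors.

Call a point $\alpha$-stationary if it is stationary once the weights of its zero entries are multiplied by $\alpha$. For fixed $q$ and $r$ there is an integer $h$ such that the worst-case number of searches has order $p^h$ for $\alpha=1$. For $\alpha>1$ it has order $p^{\max\{1,\lceil h(3-\alpha)/2\rceil\}}$, apart from the $h-1$ values at which this exponent jumps. We show that $h=q+1$ when $r=1$, and that $h$ is within one of $(r-1)(r-2)/2$ when $q=0$ and $r\ge5$. In particular, $O(p)$ searches certify a factor below 3, with an implied constant that depends on $q$ and $r$. For losses with a Lipschitz gradient, we give a feasible descent algorithm whose outputs accumulate only at such points. In contrast, rotations of pairs of rows can fail to certify any finite $\alpha$ once $r\ge2$.

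AMS 2000 subject classifications: Primary 90C26, 62H25; secondary 65K05.

Keywords and phrases: Constrained optimization, Coordinate descent algorithm, Orthogonality constraint, Penalization, Sparse principal components.

## 1. INTRODUCTION

Penalized estimators such as the lasso (Tibshirani, 1996) and the SCAD (Fan and Li, 2001) are routinely computed one coordinate at a time (Friedman et al., 2007). The searches are univariate, there are only $p$ of them, and the same ones serve for every loss. Their justification comes from Tseng (2001): when the non-differentiable part of the objective is separable, a point that no search improves is stationary.

Equality constraints break this argument. Zeng and Wu (2013) repaired it for the unit-norm constraint by replacing the $p$ coordinate lines with $p$ great circles. Their method can compute a sparse first principal component. They pointed out that it does not cover the later components, which must be orthogonal to one another. This leads to the problem

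$$\min_{B\in\mathbb R^{p\times r}}\ Q(B)=\ell(B)+\sum_{j=1}^{pr}\lambda_j|\beta_j|\qquad\text{subject to}\quad B^TB=I,\quad U^TB=0. \tag{1}$$

Here $\beta_1,\ldots,\beta_{pr}$ are the entries of $B$, the loss $\ell$ is differentiable, $\lambda_j\ge0$, and $U$ is a given $p\times q$ matrix. The case $r=1$ extracts one direction after $q$ others, in the manner of Jolliffe et al. (2003). The case $q=0$ extracts $r$ directions jointly. The SCAD is included, because it differs from the lasso by a function with a Lipschitz derivative.

For $m$ linear constraints, it is known that directions with $m+1$ nonzero entries suffice. Tseng and Yun (2009) select such a direction using the whole gradient. Necoara and Patrascu (2014) sample its support at random, from about $p^{m+1}$ candidates. For orthonormal matrices, Shalit and Chechik (2014) and Xu (2026) rotate two rows at a time, with guarantees for smooth objectives. Yuan (2023) minimizes nonsmooth objectives over blocks of rows, and Chen et al. (2020) update all entries together. Recent work has shown that entrywise penalties become degenerate when $r\ge2$ (Chen and Huang, 2026; Si et al., 2026). To our knowledge, it has not been determined how many searches a coordinate method needs for (1), or what fewer searches can guarantee.

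We answer both questions for fixed $q$ and $r$, allowing any smooth search curves that do not depend on the loss. Exact stationarity takes on the order of $p^h$ curves in the worst case, for a combinatorial constant $h=h(q,r)$. For $1\le t<h$, a list of $O(p^t)$ curves still enforces the optimality conditions exactly on the nonzero entries. On the zero entries it enforces them up to any factor greater than
$$3-2t/h .$$
Every smaller factor requires at least on the order of $p^{t+1}$ curves. So a sweep of linear length loses less than a factor of 3 in the penalty, for any fixed number of constraints.

The remaining sections proceed as follows. Section 2 constructs the curves and the algorithm, and Section 3 analyzes them. Section 4 proves the matching lower bound and treats a growing number of constraints. Section 5 evaluates $h$ for sparse principal components and draws consequences for row rotations. Section 6 closes with some remarks.

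## 2. COORDINATE CURVE DESCENT ALGORITHM

Let $\mathcal M$ be the feasible set of (1), which is a compact smooth manifold. Put $d=pr$, and identify a $p\times r$ matrix $V$ with the vector $v\in\mathbb R^d$ of its entries. There are $N=qr+r(r-1)/2$ orthogonality constraints and $m=N+r$ constraints in all. The tangent space at $B$ is
$$\mathcal T=\{V: B^TV+V^TB=0,\ U^TV=0\}=\Big\{v:\sum_jv_ja_j=0\Big\}.$$
Here, for the entry $j$ in row $i$ and column $c$,
$$a_j=(b_ie_c^T+e_cb_i^T,\ u_ie_c^T)\in\mathbb R^m,$$
where $b_i$ and $u_i$ are the $i$th rows of $B$ and $U$, and $e_c$ is the $c$th coordinate vector. The *normal* vectors, those orthogonal to $\mathcal T$, have the form $y_j=a_j^T\nu$.

We move from $B$ by changing some entries and renormalizing:
$$R(V)=(B+V)(I+V^TV)^{-1/2},\qquad V\in\mathcal T .$$
Then $R(V)\in\mathcal M$, and the singular value decomposition gives $\|R(V)-B-V\|\le\|V\|^2/2$ in the Euclidean norm. The *curve with direction $V$* is the closure of $\{R(\sigma V):\sigma\in\mathbb R\}$. For $r=1$ it is half of a great circle, and the whole circle may be used instead.

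Let $Z=\{j:\beta_j=0\}$, and define
$$g_j=\partial_j\ell(B)+\lambda_j\operatorname{sign}(\beta_j),\qquad w_j=\lambda_j1\{j\in Z\},\qquad \|v\|_w=\sum_jw_j|v_j| . \tag{2}$$
The directional derivative of $Q$ along $v\in\mathcal T$ is $g^Tv+\|v\|_w$. For $\alpha\ge1$ we call $B$ *$\alpha$-stationary* if
$$g^Tv+\alpha\|v\|_w\ge0\quad\text{for all }v\in\mathcal T. \tag{3}$$
Equivalently, some normal vector $y$ satisfies $|g_j-y_j|\le\alpha w_j$ for all $j$. The case $\alpha=1$ is ordinary stationarity.

A nonzero vector of a subspace is *elementary* if its support is minimal. Its support determines it up to scale. We use the following result of Rockafellar (1969): every vector $v$ of a subspace is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $v$. Such a sum is called *conformal*, and $\|\cdot\|_w$ is additive along it.

Let $\mathcal T_Z=\{v_Z:v\in\mathcal T\}$ and $F=\operatorname{span}\{a_j:j\notin Z\}$. The supports of the elementary vectors of $\mathcal T_Z$ are the minimal subsets of $Z$ whose vectors $a_j$ are linearly dependent modulo $F$. Define
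$$h=h(q,r)=\text{the largest size of such a subset, over all }p,\ U\text{ and }B .$$
For each column $c$ we have $\sum_iB_{ic}\,a_{(i,c)}=(2e_ce_c^T,0)$. Hence $\dim F\ge r$ and
$$1\le h\le N+1. \tag{4}$$

Our directions change at most $t$ arbitrary entries. They restore the constraints with a small set of entries that can compensate cheaply for any other. Fix $\kappa>1$ and let $K=m+\lceil2m/(\kappa-1)\rceil^m$. The next lemma is a weighted form of the grid construction of coresets in Agarwal et al. (2004).

**Lemma 1.** *For any $w_1,\ldots,w_d\ge0$ there is a set $J$ of at most $K$ indices such that every $a_j$ can be written as*
$$a_j=\sum_{i\in J}c_{ji}a_i\quad\text{with}\quad\sum_{i\in J}|c_{ji}|w_i\le\kappa w_j. \tag{5}$$

*Proof.* Among the $a_j$ with $w_j=0$, choose a basis of their span, and work modulo that span. Among the remaining vectors $a_j/w_j$, choose a basis of their span with maximal volume. The two bases contribute at most $m$ indices to $J$.

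By Cramer's rule, every $a_j/w_j$ has coordinates in $[-1,1]$ in the second basis. Divide this cube into at most $K-m$ cells of side at most $(\kappa-1)/m$, and add to $J$ one index from each occupied cell. Each $a_j/w_j$ equals the representative of its cell plus a combination of basis vectors with total absolute coefficient at most $\kappa-1$. □

For an integer $1\le t\le h$, let $\mathcal D_t(B,w)$ list the elementary vectors of $\mathcal T$ that have at most $t$ nonzero entries outside $J$, one for each support. Each has at most $m+1$ nonzero entries in all, so
$$|\mathcal D_t(B,w)|\le D:=(K+1)^{m+1}(pr+1)^t=O(p^t).$$
The list does not involve the loss.

As in pattern search (Lewis and Torczon, 2000), the algorithm treats nearly zero entries as zero. For $\delta>0$ put
$$w^\delta_j=\lambda_j1\{|\beta_j|\le\delta\}+\delta .$$
Suppose that $\nabla\ell$ is Lipschitz on $[-2,2]^d$. Let $L\ge1$ be at least the sum of the Lipschitz constants of $Q$ and $\nabla\ell$ on that cube. Start from any feasible $B$ with $\delta=1$, and repeat the following steps.

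1. Minimize $Q$ over the curves with directions in $\mathcal D_t(B,w^\delta)$, in any order.
2. As soon as a search lowers $Q$ by more than $\delta^2/(2L)$, move to its minimizer and return to Step 1.
3. If no search does so, output $B^\delta=B$, halve $\delta$, and return to Step 1.

## 3. CONVERGENCE ANALYSIS

Throughout this section let
$$\alpha_t=1+2\kappa(1-t/h).$$
This equals 1 when $t=h$, and tends to $3-2t/h$ as $\kappa\downarrow1$. We first describe what unsuccessful searches reveal about Lagrange multipliers.

**Lemma 2.** *Let $g\in\mathbb R^d$ and $w\ge0$ be arbitrary, and suppose that $|g^Tv|\le\|v\|_w$ for all $v\in\mathcal D_t(B,w)$. Then for every set $S$ of at most $t$ indices there is a normal vector $y^S$ with*
$$|g_j-y^S_j|\le w_j\ \text{ for }j\in S,\qquad |g_j-y_j^S|\le(1+2\kappa)w_j\ \text{ for all }j. \tag{6}$$

*Proof.* By conformal decomposition, $|g^Tv|\le\|v\|_w$ for every tangent vector supported in $J\cup S$. By the Hahn–Banach theorem, there is a vector $z$ with $|z_j|\le w_j$ and $z^Tv=g^Tv$ for all such $v$. Thus $g-z$ agrees on $J\cup S$ with a normal vector $y^S$, and $|g_j-y_j^S|\le w_j$ on $J\cup S$.

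Now take any $j$. The vectors $y^S$ and $y^{\{j\}}$ differ by at most $2w_i$ at each $i\in J$. Every normal vector satisfies $y_j=\sum_{i\in J}c_{ji}y_i$, so by (5) they differ by at most $2\kappa w_j$ at $j$. Together with $|g_j-y_j^{\{j\}}|\le w_j$, this gives (6). □

Averaging these multipliers improves the constant, much as in the covering theorem of Bohnenblust (1938).

**Lemma 3.** *Let $g$ and $w$ be given by (2). If (6) can be satisfied for every $S$ with $|S|\le t$, then $B$ is $\alpha_t$-stationary.*

*Proof.* Let $v\in\mathcal T$. Decompose $v_Z$ conformally in $\mathcal T_Z$, and extend each summand to a tangent vector. What remains of $v$ is tangent and vanishes on $Z$. Both terms of (3) are additive along this decomposition. We may therefore assume that the support $E$ of $v_Z$ has at most $h$ elements.

If $|E|\le t$, let $y=y^E$. Otherwise let $y$ be the average of $y^S$ over all subsets $S\subset E$ of size $t$. Each $j\in E$ belongs to a fraction $t/|E|\ge t/h$ of these subsets. In both cases $|g_j-y_j|\le\alpha_tw_j$ on $E$. Outside $Z$ we have $w_j=0$, and hence $g_j=y_j$. Consequently
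$$g^Tv=(g-y)^Tv\ge-\alpha_t\|v\|_w. \qquad\square$$

**Theorem 1.** *Let $\ell$ be differentiable and let $w$ be given by (2). If $B$ minimizes $Q$ over every curve with direction in $\mathcal D_t(B,w)$, then $B$ is $\alpha_t$-stationary.*

*Proof of Theorem 1.* The directional derivatives along $v$ and $-v$ are nonnegative for every $v$ in the list. Apply Lemmas 2 and 3. □

The next theorem shows that the algorithm reaches such points. It needs no nondegeneracy assumption, and no condition number of $U$ or of a submatrix of $B$ appears in it.

**Theorem 2.** *Let $\nabla\ell$ be Lipschitz on $[-2,2]^d$, and let $\Delta$ be the initial value of $Q$ minus its minimum over $\mathcal M$. The algorithm outputs $B^\delta$ after at most*
$$D\,\{1+\log_2(1/\delta)+2L\Delta/\delta^2\}$$
*searches. At $B^\delta$ there is a normal vector $y$ such that, for all $j$,*
$$\big|\partial_j\ell+\lambda_j\operatorname{sign}(\beta_j)1\{|\beta_j|>\delta\}-y_j\big|\le(1+2\kappa)w_j^\delta. \tag{7}$$
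*Every cluster point of $B^\delta$ as $\delta\to0$ is $\alpha_t$-stationary.*

*Proof of Theorem 2.* Until $B^\delta$ is output, each pass through Step 1 either halves the tolerance or lowers $Q$ by more than $\delta^2/(2L)$. This gives the count.

Write $g^\delta_j=\partial_j\ell(B)+\lambda_j\operatorname{sign}(\beta_j)1\{|\beta_j|>\delta\}$. Suppose that a listed direction $v$, scaled so that $\|v\|_\infty=1$ and taken with a suitable sign, satisfies $(g^\delta)^Tv+\|v\|_{w^\delta}<0$. Let $\sigma=\delta/L$. Adding $\sigma v$ does not change the sign of any entry with $|\beta_j|>\delta$. By the choice of $L$ and the bound on $\|R(V)-B-V\|$,
$$\begin{aligned}Q(R(\sigma V))-Q(B)&\le\sigma\{(g^\delta)^Tv+\|v\|_{w^\delta}-\delta\|v\|_1\}+\frac L2\sigma^2\|v\|^2\\&<-\frac{\delta^2}{2L}\|v\|_1\le-\frac{\delta^2}{2L},\end{aligned}$$
where we used $\|v\|^2\le\|v\|_1$. This cannot happen at $B^\delta$. Hence Lemma 2 applies there with $(g^\delta,w^\delta)$, which proves (7).

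Let $B^\delta\to B^*$ along a subsequence. The finitely many vectors $y^S$ are bounded, so we may assume that they converge. Their limits are normal at $B^*$ because $\mathcal M$ is smooth. Let $c=1$ if $j\in S$ and $c=1+2\kappa$ otherwise.

If $\beta_j^*\ne0$, then $w_j^\delta\to0$, and $g_j^\delta$ tends to the value of $g_j$ at $B^*$. If $\beta^*_j=0$, then $|\partial_j\ell-y_j^S|\le c(\lambda_j+\delta)$ at $B^\delta$, whether or not that entry exceeds $\delta$ in magnitude. So (6) holds at $B^*$ with $g$ and $w$ as in (2), and Lemma 3 finishes the proof. □

## 4. THE NUMBER OF SEARCHES

We now compare these curves with every other loss-independent choice. A *search set of dimension at most $k$* at $B$ is a subset of $\mathcal M$ that contains $B$ and, near $B$, is a $C^2$ submanifold of dimension at most $k$. Great circles, geodesics and blocks of rows are examples. A family of search sets *certifies* $\alpha$ if, for every differentiable loss, $B$ is $\alpha$-stationary whenever it minimizes $Q$ over each of them.

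Let $M(p,k,\alpha)$ be the least number such that, for all $U$, all weights and all feasible $B$, that many search sets of dimension at most $k$ certify $\alpha$. The sets may depend on $U$, the weights and $B$ in any way.

**Theorem 3.** *Fix $q$, $r$ and $\alpha\ge1$ with $h(3-\alpha)/2\notin\{1,\ldots,h-1\}$, and let*
$$t=\max\{1,\lceil h(3-\alpha)/2\rceil\}.$$
*There are positive constants $c$ and $C$, depending only on $q$, $r$ and $\alpha$, such that for all large $p$ and all $1\le k\le p$,*
$$c\,(p/k)^t\le M(p,k,\alpha)\le C\,(p/k)^t .$$
*The lower bound holds even if only linear losses are allowed. For $\alpha=1$ it holds with all weights equal to one.*

The searches are global, so the lower bound must also exclude distant improvements. The following lemma does this.

**Lemma 4.** *Take finitely many search sets at $B$, and a vector $g$ with $g^Tv+\|v\|_w\ge0$ on each of their tangent spaces. There is a loss, affine on $\mathcal M$, that yields this $g$ in (2) and for which $B$ minimizes $Q$ over every one of the sets.*

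*Proof.* Let $\phi(v)=g^Tv+\|v\|_w$, and take
$$\ell(Y)=\sum_j\{g_j-\lambda_j\operatorname{sign}(\beta_j)\}Y_j+C_0\|Y-B\|^2 .$$
It is affine on $\mathcal M$ because $\|Y\|^2=r$ there. Convexity of the penalty gives
$$Q(Y)-Q(B)\ge\phi(Y-B)+C_0\|Y-B\|^2 .$$
For $Y$ in a search set, $Y-B$ lies within distance $C_1\|Y-B\|^2$ of its tangent space, for some $C_1$. This holds near $B$ by smoothness, and elsewhere after enlarging $C_1$. Since $\phi$ is Lipschitz, a large $C_0$ makes the right side nonnegative. □

*Proof of Theorem 3. Upper bound.* Either $t=h$ or $\alpha>3-2t/h$, so we can fix $\kappa>1$ with $\alpha_t\le\alpha$. The identity
$$\|R(V)-B\|^2=2\operatorname{tr}\{I-(I+V^TV)^{-1/2}\}$$
shows that only small $V$ are mapped near $B$. Hence the closure of the image under $R$ of a subspace of $\mathcal T$ is a search set of the same dimension.

If $k<2(K+t)$, use the curves of Theorem 1. Otherwise split the entries into at most $\lceil2tpr/k\rceil$ groups, each of size at most $(k-K)/t$. For every choice of $t$ groups, repetitions allowed, search the image of the tangent vectors supported on these groups and $J$. These sets have dimension at most $k$ and contain all the curves of Theorem 1.

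*Lower bound.* If $\alpha\ge3$, then $t=1$. Take all weights zero. By Lemma 4 the tangent spaces of a certifying family must span $\mathcal T$, so $Mk\ge pr-m$. From now on let $\alpha<3$, so that $\alpha<3-2(t-1)/h$.

*Step 1: the point.* Start from a pair $(U,B)$ attaining $h$. It has zero entries $j_1,\ldots,j_h$ with a minimal dependence $\sum_l\omega_la_{j_l}\in F$.

For each $l$, append a copy of the row of $(U,B)$ that contains $j_l$, multiplied by $\epsilon\omega_l$ with $\epsilon>0$ small. Shrink the original rows so that $B^TB$ and $U^TB$ are preserved. The space $F$ does not change. We now have $h$ zero entries, in distinct rows, whose only dependence modulo $F$ has all coefficients equal.

Let this pair have $p_0$ rows and let $n=\lfloor p/p_0\rfloor$. Stack $n$ copies of it, divide by $\sqrt n$, and pad with zero rows. The $h$ entries become disjoint clusters $Z_1,\ldots,Z_h\subset Z$ of size $n$.

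For each set $S$ of $t-1$ clusters, the numbers $(t-1)/h-1\{l\in S\}$ sum to zero over $l$. There is therefore a normal vector $y^S$ that vanishes outside $Z$ and takes the value $(t-1)/h-1\{l\in S\}$ on $Z_l$. We construct it before stacking and then repeat it, so its entries are bounded independently of $p$.

Give weight one to the cluster entries. Choose $\rho\in(0,2]$ and the other weights so that
$$\rho|y_j^S|\le w_j\quad\text{for all }S\text{ and all }j\text{ outside the clusters}. \tag{8}$$
In general we take $\rho=2$ and large weights. For $\alpha=1$ we may instead take unit weights and a small $\rho$. In either case there is $\eta\in(0,1)$, independent of $p$, with
$$\alpha<(1-\eta)\{1+\rho-\rho(t-1)/h\}. \tag{9}$$

*Step 2: the loss.* Mark one entry $j_l$ in each cluster $Z_l$. Let $f_j=0$ outside the clusters, and on them let
$$f_j=1-\rho(t-1)/h+\rho\,1\{j\text{ is marked}\}.$$
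Put $g=-(1-\eta)f$. Some tangent vector equals one at the marked entries and zero on the rest of $Z$. By (9), it violates (3).

On $Z_l$, the vector $f+\rho y^S$ equals $1-\rho1\{l\in S\}+\rho1\{j=j_l\}$. Together with (8), this shows that its $j$th entry is at most $w_j$ in magnitude, except at the marked entries of clusters outside $S$. There the excess is at most 2. Since $y^S$ is normal, every $v\in\mathcal T$ satisfies
$$g^Tv+\|v\|_w\ge\eta\sum_{l=1}^h\|v_{Z_l}\|_1-2\sum_{l\notin S}|v_{j_l}| .$$
The set $S$ is arbitrary. Hence the left side can be negative only if
$$|v_{j_l}|>\tfrac\eta2\|v_{Z_l}\|_1\quad\text{for at least }t\text{ values of }l. \tag{10}$$

*Step 3: counting.* Let $\mathcal L$ be the tangent space of one search set. Call $j\in Z_l$ heavy if $|v_j|>(\eta/2)\|v_{Z_l}\|_1$ for some $v\in\mathcal L$. The orthogonal projector onto $\{v_{Z_l}:v\in\mathcal L\}$ has trace at most $k$, and its diagonal entry at a heavy index exceeds $\eta^2/4$. So each cluster has at most $4k/\eta^2$ heavy indices.

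Draw the marks independently and uniformly. By (10), the probability that $\mathcal L$ contains a direction with negative derivative is at most $2^h\{4k/(\eta^2n)\}^t$. If the number of search sets is below the reciprocal of this bound, some choice of marks leaves no such direction in any of them. Lemma 4 then shows that they do not certify $\alpha$. □

Steps 2 and 3 also apply when the search sets are drawn at random, independently of the loss. For some loss, at least on the order of $(p/k)^t$ draws are needed to meet a direction with negative derivative with probability one half.

The constant $C$ in Theorem 3 grows rapidly with the number of constraints. The next theorem gives a list with no such constant, and shows that a bounded factor cannot be had cheaply when $q$ grows.

**Theorem 4.** *(a) For all $U$, all weights and all feasible $B$, some family of at most $pr$ curves certifies $\alpha=1+\sqrt N$.*

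*(b) Let $r=1$, $q\ge1$, $p=2q+1$, and let all weights be one. There are $U$ and $B$ at which any $M$ curves that certify $\alpha$ must satisfy $\alpha\ge c\sqrt{q/\log(8M)}$, where $c>0$ is an absolute constant.*

*Proof of Theorem 4.* (a) Let $Z'=\{j:w_j>0\}$, and let $\mathcal Y\subset\mathbb R^{Z'}$ consist of the normal vectors that vanish outside $Z'$. Its annihilator is $\mathcal T_{Z'}$, and $\dim\mathcal Y\le m-\dim F\le N$.

Kadec and Snobar (1971) proved that a subspace of dimension at most $N$ of a normed space is the range of a projection of norm at most $\sqrt N$. Let $P$ be such a projection onto $\mathcal Y$ for the norm $\max_j|y_j|/w_j$. Row $j$ of $I-P$ annihilates $\mathcal Y$, so it extends to a tangent vector $v^j$, and $\|v^j\|_w\le(1+\sqrt N)w_j$. Use as directions the nonzero $v^j$ and a basis of the tangent vectors that vanish on $Z'$. There are at most $pr$ of them.

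Suppose that $B$ minimizes $Q$ on these curves. The second group of directions forces $g$ to agree with a normal vector outside $Z'$. Subtracting that vector, we may assume that $g$ is supported in $Z'$. The first group then gives
$$|(g-Pg)_j|=|g^Tv^j|\le(1+\sqrt N)w_j,$$
and $Pg$ is normal.

(b) By Kashin (1977), there is a $q$-dimensional subspace $E\subset\mathbb R^{2q}$ on which $\|v\|_1\ge c_0\sqrt q\,\|v\|$, with $c_0>0$ absolute. Let $B=e_1$. Let $U$ have first row zero and columns that span $E^\perp$ in the other coordinates. Then $\mathcal T=E$.

Let $v_1,\ldots,v_M$ be unit tangents of the curves, and let $\xi$ be standard normal in $E$. With probability at least $3/4$, $\max_i|\xi^Tv_i|\le\sqrt{2\log(8M)}$. By the Paley–Zygmund inequality, $\|\xi\|^2\ge q/9$ with probability at least $64/243>1/4$. Fix $\xi$ with both properties, and let $g=\sigma\xi$ with $\sigma=c_0\sqrt{q/(2\log(8M))}$.

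Then $|g^Tv_i|\le\|v_i\|_1$ for all $i$, so Lemma 4 applies. Taking $v=-\xi$ in (3) gives $\alpha\ge\sigma\|\xi\|^2/\|\xi\|_1\ge\sigma/(3\sqrt2)$. □

The construction in (a) can also be used in the algorithm, with $w^\delta$ in place of $w$. Then $\mathcal Y$ is the whole normal space, of dimension at most $m$. The proof of Theorem 2 gives $(1+\sqrt m)$-stationary cluster points, with at most $pr$ searches in each pass.

## 5. APPLICATION TO SPARSE PRINCIPAL COMPONENTS

For principal components the loss is $\ell(B)=-\operatorname{tr}(B^T\hat\Sigma B)$, where $\hat\Sigma$ is the sample covariance matrix. Theorems 1 and 2 apply to it directly. It remains to evaluate $h$ for the two usual ways of imposing orthogonality.

### 5.1 One direction at a time

When $r=1$ we have
$$h(q,1)=q+1 .$$
The upper bound is (4). For the lower bound, let $B=e_1\in\mathbb R^{q+2}$. Let $U$ have first row zero, followed by $q+1$ rows that span $\mathbb R^q$ and sum to zero. In this example the rows need no splitting, and $y^S$ vanishes outside the clusters. So for $r=1$ the lower bound in Theorem 3 holds with unit weights for every $\alpha<3$ that it covers.

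Each earlier direction therefore multiplies the worst-case cost of exact stationarity by $p$. The case $q=0$ recovers the order of the $p$ great circles of Zeng and Wu (2013). For the second direction, $p$ great circles certify $\alpha=2$ by Theorem 4, while every $\alpha<2$ needs on the order of $p^2$.

For a quadratic loss the searches have closed forms. A direction in $\mathcal D_t$ has at most $q+2$ nonzero entries, so its great circle splits into at most $2q+6$ arcs on which all signs are constant. On each arc the critical points solve a quartic equation, as in Section 4 of Zeng and Wu (2013).

The factor $\alpha$ has little effect on the usual error bound. Let $\hat\beta$ be $\alpha$-stationary with common weight $\lambda$. Then
$$\nabla\ell(\hat\beta)+z=\mu\hat\beta+U\nu,$$
where $\|z\|_\infty\le\alpha\lambda$ and $z_j=\lambda\operatorname{sign}(\hat\beta_j)$ on the support of $\hat\beta$. Let $\beta^*$ be feasible with $s$ nonzero entries, and put $\theta=\hat\beta-\beta^*$. Assume the restricted curvature condition $\theta^T\nabla\ell(\hat\beta)\ge\gamma\|\theta\|^2-\lambda\|\theta\|_1$ with $\gamma>\mu/2$. Since $\theta^T\hat\beta=\|\theta\|^2/2$ and $U^T\theta=0$,
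$$(\gamma-\mu/2)\|\theta\|^2\le\lambda\|\theta\|_1-\theta^Tz\le(1+\alpha)\lambda\sqrt s\,\|\theta\| .$$
For given $\gamma$ and $\mu$, passing from $\alpha=1$ to $\alpha=3$ only doubles the resulting bound on $\|\theta\|$.

### 5.2 All directions at once

When $q=0$, the bound (4) is not sharp for $r\ge3$.

**Theorem 5.** *For every $r\ge1$,*
$$\max\Big\{\Big\lfloor\frac{r^2}4\Big\rfloor+1,\ \binom{r-1}2-1\Big\}\le h(0,r)\le\max\Big\{\Big\lfloor\frac{r^2}4\Big\rfloor,\ \binom{r-1}2\Big\}+1 .$$
*In particular, $h(0,r)=1,2,3,5,7$ for $r=1,\ldots,5$.*

*Proof of Theorem 5.* Identify $a_{(i,c)}$ with the quadratic form $b_i(x)x_c$ on $\mathbb R^r$, where $b_i(x)=b_i^Tx$.

*Upper bound.* Link two columns if some row is nonzero in both, and form the connected classes. The space of quadratic forms is a direct sum, with one summand for each class and one for each pair of classes. Each $a_j$ lies in a single summand, so a minimal dependent set does too. A summand for two classes has dimension at most $\lfloor r^2/4\rfloor$. For a class of $r'$ columns, it suffices to show that its part of $F$ has dimension at least $2r'-1$, because
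$$r'(r'+1)/2-(2r'-1)=\binom{r'-1}2 .$$

Order the nonzero rows of the class so that each, after the first, shares a column with an earlier one. We claim that the forms $b_i(x)x_c$ with $B_{ic}\ne0$, taken from any initial segment of rows, span a space of dimension at least
$$(\text{number of columns met})+(\text{rank of the rows})-1 .$$
This is an equality for the first row. A later row $b$ increases the expression in one of two ways.

First, it may meet no new column but raise the rank. Then $b(x)^2$ is a combination of its forms. It is not in the earlier span, since it is nonzero at some $x$ where all earlier rows vanish.

Second, it may meet $n\ge1$ new columns, and then it also raises the rank. Consider its $n+1$ forms from the new columns and one old column. A nontrivial combination of them is $b(x)$ times a nonzero linear form. This product involves a new variable, so it is not in the earlier span.

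The claim follows. In the end, the number of columns met and the rank both equal $r'$.

*Lower bound.* For $r\ge2$, let $B=\operatorname{diag}(O_1,O_2)$, where $O_1$ and $O_2$ are orthogonal matrices of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ with no zero entries. The forms from the upper right block are a basis of the mixed summand. The form from any one entry of the lower left block has no zero coefficient in this basis. This gives a minimal dependent set of size $\lfloor r^2/4\rfloor+1$.

The other lower bound matters only for $r\ge5$. Take a graph on the columns with degrees at most 3. Let $B$ have the two rows $(e_a\pm e_b)/3$ for each edge $ab$, and the row $\{1-2\deg(a)/9\}^{1/2}e_a$ for each vertex $a$. Then $B^TB=I$. Modulo $F$, the monomials $x_ax_c$ over distinct nonadjacent vertices form a basis.

Suppose that $P_1,\ldots,P_n$ are distinct nonadjacent pairs, each obtained from the previous one by moving an endpoint along an edge. Identify pairs with monomials. Up to scale,
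$$P_1,\quad P_1+P_2,\quad\ldots,\quad P_{n-1}+P_n,\quad P_n$$
are forms of zero entries of $B$. They make up a minimal dependent set of size $n+1$.

For odd $r$, use the cycle of length $r$, whose chords have lengths $2,\ldots,(r-1)/2$. The zigzag
$$\{a,a+l\},\ \{a,a+l+1\},\ \{a+1,a+l+1\},\ \ldots$$
visits all chords of lengths $l$ and $l+1$ in $2r$ terms. It ends at length $l+1$, from which we step to length $l+2$ and continue. If the single length $(r-1)/2$ remains at the end, the first $r$ terms of its zigzag visit all its chords, since $(r+1)/2$ is coprime to $r$. Thus all chords are visited, and $n+1=\binom{r-1}2$.

For even $r$, use the cycle on $1,\ldots,r-1$ and join vertex $r$ to vertex 1. Begin with $\{r,r-1\},\ldots,\{r,3\}$, step to $\{1,3\}$, and continue as before. This gives $n+1=\binom{r-1}2-1$. □

These results also settle the order of the block size needed by methods that change a few rows at a time.

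**Corollary 1.** *Let $q=0$. Let $k(r)$ be the least $k$ such that, for all $p$, all weights and all differentiable losses, a point that cannot be improved by changing at most $k$ rows is stationary. Then*
$$h(0,r)\le k(r)\le r(r+1)/2+1,$$
*so that $k(r)=r^2/2+O(r)$.*

*Proof.* The feasible changes of a given set of rows form an orbit of an orthogonal group, and hence a search set. Take the construction in Theorem 3 with $\alpha=1$ and $t=h$. By (10), every direction with negative derivative is nonzero in $h$ distinct rows. Lemma 4 gives the lower bound.

Conversely, if $B$ is not stationary, conformal decomposition gives an elementary tangent vector $V$ with negative derivative. Suppose that the rows of $B$ met by $V$ have rank $r-r_0$. The forms $a_j$ on the support of $V$ vanish on a subspace of dimension $r_0$, so they span at most $m-r_0$ dimensions. Thus $V$ meets at most $m-r_0+1$ rows.

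Add $r_0$ rows to obtain a block of rank $r$. The map $Y\mapsto Y^TY$ is a submersion at this block. Hence $V$ is tangent to a feasible curve that changes only these rows, of which there are at most $m+1$. □

Yuan (2023) presents minimality over blocks of rows as a strengthening of criticality. With stationarity defined through directional derivatives, Corollary 1 shows that such an implication needs about $r^2/2$ rows. Pairs of rows can fail even on the nonzero entries.

**Example 1.** Let $q=0$, let all weights be one, and let
$$B^T=\frac1{\sqrt3}\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix}.$$
The rotation of rows $i$ and $i'$ has velocity $b_{i'}$ in row $i$ and $-b_i$ in row $i'$. This direction $v$ has $\|v\|_w>0$ for every pair except rows 3 and 4.

The tangent space has dimension 5, so its vectors that vanish on $Z$ form a space of dimension at least 3. In this space choose a small $g\ne0$ orthogonal to the rotation of rows 3 and 4. By Lemma 4, there is a linear loss for which no change of two rows improves $B$. Yet $v=-g$ violates (3) for every $\alpha$. Replacing $B$ by $\operatorname{diag}(B,I_{r-2})$ gives the same conclusion for all $r\ge2$.

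## 6. DISCUSSIONS

The proofs of Theorems 1 and 3 use orthogonality only through the vectors $a_j$ and the possibility of repeating them. They apply equally to $m$ linear equality constraints, with straight lines as curves, $h=m+1$, and a quadratic loss in Lemma 4. So the order $p^{m+1}$ of the number of blocks sampled by Necoara and Patrascu (2014) cannot be reduced if exact stationarity is required, while $O(p)$ lines certify a factor below 3.

The lower bounds are worst-case statements about searches that do not depend on the loss. They do not restrict methods that choose directions from the gradient, such as those of Tseng and Yun (2009) and Chen et al. (2020). The guarantees are of first order and do not assert local minimality. Two smaller questions remain open: the order of $M(p,k,\alpha)$ at the jump values excluded in Theorem 3, and the exact value of $h(0,r)$ for $r\ge6$.
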